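# One Coordinate per Relation: The Worst-Case Price of Replacing Hyperbolic Knowledge Graph Embeddings by Algebraic Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Lightweight Euclidean knowledge graph embeddings such as SpeedE rival hyperbolic ones on benchmarks in low dimensions. This suggests that some Euclidean model could replace hyperbolic ones altogether. We prove that, in the worst case, no low-dimensional *algebraic* model can. Such a model has arbitrary real embeddings and a fixed decoder, of any size, built from arithmetic, roots, and comparisons. We show that (1) for every $K$ and every algebraic model with $m$ parameters per entity, there is a knowledge graph with $K$ relations that 8-dimensional RotH captures, while the algebraic model captures at most $m$ of its relations; (2) the same holds for MuRP, RefH, and 16-dimensional AttH; and (3) on the triples used in the proof, the bound is tight up to an additive 8. The results concern exact capture and place no bound on the number of entities or the magnitude of the parameters.

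## 1 Introduction

Knowledge graph embedding models (KGEs) store a vector for each entity of a knowledge graph (KG). The length of this vector largely determines their memory use. Hyperbolic KGEs perform well with short vectors (Balažević et al., 2019; Chami et al., 2020), but their operations are expensive.

**Replacement Problem.** SpeedE (Pavlović and Sallinger, 2024) attains comparable or better accuracy with short vectors and cheap Euclidean operations. Its authors therefore ask whether hyperbolic models are needed at all. We study the strongest form of this question: is there *any* low-dimensional model built from such operations that captures every KG that a low-dimensional hyperbolic model captures?

*Table 1: Real parameters per entity for the test triples of our KGs with $K$ relations.*

| Model | Parameters |
|---|---|
| MuRP, RotH, RefH | 9 suffice |
| AttH | 17 suffice |
| Any algebraic model | at least $K$ are needed |
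| An inner-product model | $K+8$ suffice |

**Challenge and Methodology.** Hyperbolic scores are transcendental, but this does not settle the question. A replacement only has to reproduce finitely many truth values, and it may choose new embeddings, of unlimited precision, for each KG. For instance, the transcendental test $e^{x+y}>x'+y'$ becomes polynomial once $e^x$ and $e^y$ are stored. We must exclude every such re-embedding. To do so, we show that any embedding behaves like a polynomial on suitably chosen entities, and we then count algebraically independent numbers.

**Contribution.** We prove that (1) an algebraic replacement needs at least one coordinate per relation, however large its decoder. This follows from (2) a bound on the transcendence degree of the thresholds that an algebraic model can implement. That bound rests on (3) a Ramsey-type theorem for low-rank kernels on a sphere of fixed dimension.

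**Organization.** Section 2 discusses earlier work, and Section 3 defines the models. Section 4 states the results and derives the main theorem. Section 5 draws consequences, and Sections 6 and 7 conclude. The appendix contains the remaining proofs.

## 2 Related Work

**Empirical Comparisons.** Besides SpeedE, Wang et al. (2021) and Katsman and Gilbert (2024) report that well-designed or well-tuned Euclidean models close much of the gap to hyperbolic ones.

**Metric Separations.** Trees embed in hyperbolic space with low distortion (Sarkar, 2011; Sala et al., 2018). Rawal and Vishwanath (2026) separate hyperbolic from Euclidean representations under radius and Lipschitz constraints. A KGE need not preserve distances or obey such constraints.

**Rank Lower Bounds.** Dimension bounds for inner-product decoders usually go through sign-rank (Forster, 2002; Gokhale et al., 2026), and Hatami et al. (2022) describe the limits of the classical methods. Technically closest to our work, Bun and Juvekar (2026) prove that intersections of two halfspaces have sign-rank exponential in the dimension. They also work on spheres, pass to polynomials in inner products, and round to finite sets. Their hard instances, however, are themselves algebraic. In model theory, representing one structure inside another through an arbitrary map is studied as trace definability (Walsberg, 2025).

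**Our work** keeps the hyperbolic dimension fixed and allows every algebraic decoder. We know of no published bound of this kind for hyperbolic KGEs. The proof uses weak regularity (Frieze and Kannan, 1999) and the classical maximum-volume basis argument. Its passage from local to global structure follows the densification idea of Conlon et al. (2015).

## 3 Background

### 3.1 Algebraic Models

A KG is a finite set of triples $r(e_h,e_t)$ over finite sets of entities and relations. All other triples are false.

An *algebraic model* $\mathcal A$ consists of an *entity dimension* $m$, a query dimension $m'$, and a *decoder*. The decoder is a Boolean function of the signs of finitely many real polynomials $P_1,\dots,P_L$ on $\mathbb R^m\times\mathbb R^{m'}$.

An *instance* of $\mathcal A$ assigns arbitrary vectors $u(e)\in\mathbb R^m$ to entities and $v(r,e)\in\mathbb R^{m'}$ to relation–entity pairs. It accepts $r(e_h,e_t)$ if the decoder accepts $(u(e_h),v(r,e_t))$. It *captures a relation* if it accepts exactly the true triples of that relation, and it *captures a KG* if it captures all its relations.

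The vector $v(r,e_t)$ can hold all parameters of the relation and the tail, all shared weights, and a threshold. By the Tarski–Seidenberg theorem, the definition thus covers every score computed by a fixed finite sequence of arithmetic operations, roots, and comparisons. Examples are TransE, RotatE, MuRE, RotE, ComplEx, QuatE, TuckER, BoxE, ExpressivE, SpeedE, and ReLU networks of any fixed architecture. Angles are stored through their sines and cosines.

### 3.2 Hyperbolic Models

Let $d_c$ be the distance in the $d$-dimensional Poincaré ball of curvature $-c$. The point $\exp_0^c(x)$ lies in direction $x$ at distance $2\|x\|$ from the origin. Each entity has a tangent vector $x_e\in\mathbb R^d$ and a bias $b_e\in\mathbb R$. We only need instances whose translations are zero.

With identity rotations, RotH (Chami et al., 2020) has the score
$$-d_{c_r}\big(\exp_0^{c_r}(x_h),\exp_0^{c_r}(x_t)\big)^2+b_h+b_t,$$
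where $c_r$ is the trainable curvature of the relation. RefH first reflects the head. AttH first averages a rotated and a reflected head in the tangent space.

MuRP (Balažević et al., 2019) has fixed curvature, a diagonal matrix $R_r$ per relation, and the score
$$-d_1\big(\exp_0^1(R_rx_h),\exp_0^1(x_t)\big)^2+b_h+b_t.$$
A hyperbolic instance captures the KG of all triples with positive score.

## 4 The Methodology

**Theorem 4.1.** *Let $\mathcal H$ be MuRP, RotH, or RefH with $d=8$, or AttH with $d=16$. For every $K\ge1$ and every algebraic model $\mathcal A$ of entity dimension $m$, there is a KG with $K$ relations that $\mathcal H$ captures and of which no instance of $\mathcal A$ captures more than $m$ relations.*

Section 4.1 builds KGs that contain many algebraically independent thresholds. Section 4.2 bounds how many such thresholds an algebraic model can implement. Throughout, $S$ is the unit sphere of $\mathbb R^8$.

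### 4.1 The Hard Knowledge Graphs

Fix $I\ge1$. For $0\le i<I$ and $0\le j<K$, put
$$s_i=2^{i/(IK)},\qquad s'_j=2^{j/K},\qquad C_{ij}=e^{-2s_is'_j}.$$
The products $s_is'_j=2^{(i+Ij)/(IK)}$ are linearly independent over $\mathbb Q$, because $X^{IK}-2$ is irreducible. By the Lindemann–Weierstrass theorem, the $C_{ij}$ are algebraically independent.

For $n\ge1$, let $\delta_i^n=e^{-2ns_i}$, and let $N_n\subset S$ be a finite $e^{-5n}$-net. The entities are heads $(i,p)$ and tails $[j,q]$ with $p,q\in N_n$. The relations are $r_0,\dots,r_{K-1}$. We call $r_j((i,p),[j,q])$ a *test triple*.

**Proposition 4.2.** *For each $n$, the model $\mathcal H$ has an instance in which a test triple has positive score iff $\langle p,q\rangle>\Theta^n_{ij}$. Moreover, $\Theta_{ij}^n/\delta_i^n\to C_{ij}$ as $n\to\infty$.*

Let $G_n$ be the KG captured by this instance.

**Intuition.** Each relation rescales the head's distance from the origin. Hyperbolic trigonometry exponentiates the product, so one stored radius yields $K$ algebraically unrelated thresholds.

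### 4.2 The Transcendence Bound

Let $C$ be a real $I\times J$ matrix with irrational entries. We say that $\mathcal A$ *resolves* $C$ if there are Borel maps $U_i^n:S\to\mathbb R^m$ and $V_j^n:S\to\mathbb R^{m'}$, and positive scales $\delta_i^n\to0$, with the following property. For all $i,j$ and every rational $t$, once $n$ is large enough, every pair with $\langle p,q\rangle=\delta_i^nt$ satisfies
$$\text{the decoder accepts }(U_i^n(p),V_j^n(q))\iff t>C_{ij}.$$

**Theorem 4.3.** *For every algebraic model $\mathcal A$ of entity dimension $m$ and every $K$, there is a constant $B$ with the following property. If $\mathcal A$ resolves an $I\times J$ matrix $C$ with $J\le K$, then the entries of $C$ have transcendence degree at most $mI+B$ over $\mathbb Q$.*

*Proof of Theorem 4.1.* Choose $I>B$. Suppose that for every $n$, some instance captures $m+1$ relations of $G_n$. Along a subsequence, these are the same relations.

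Extend the vectors $u((i,p))$ and $v(r_j,[j,q])$ to all $p,q\in S$ by rounding to $N_n$. Rounding changes inner products by at most $2e^{-5n}=o(\delta_i^n)$. By Proposition 4.2, $\mathcal A$ therefore resolves an $I\times(m+1)$ submatrix of $(C_{ij})$. Theorem 4.3 gives $I(m+1)\le mI+B$, a contradiction. ∎

**Homogenization.** The maps $U_i^n,V_j^n$ may be arbitrarily irregular. The next theorem finds points on which they behave regularly. A *kernel of rank at most $k$* is a function $F(p,q)=\langle U(p),V(q)\rangle$ with Borel maps $U,V:S\to\mathbb R^k$.

**Theorem 4.4.** *For all $k,N$ and $\varepsilon>0$ there is $\kappa>0$ with the following property. Take at most $N$ kernels of rank at most $k$, and vectors $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\in\mathbb R^4$ of norm at most $\kappa$. Put $t_{xy}=\langle\alpha_x,\beta_y\rangle$. Then there are $p_x,q_y\in S$ with $\langle p_x,q_y\rangle=t_{xy}$ such that each given kernel $F$ satisfies:*

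1. *The sign of $F(p_x,q_y)$ depends only on $t_{xy}$.*
2. *For each value $t$ at which this sign is nonzero, there are $u_x,v_y>0$ such that the numbers $z_{xy}=F(p_x,q_y)/(u_xv_y)$ have two properties. First, $1\le|z_{xy}|\le2$ for some pair with $t_{xy}=t$. Second, $|\arctan z_{xy}-\arctan z_{x'y'}|\le\varepsilon$ whenever $t_{xy}=t_{x'y'}$.*

**Key Insights.** We apply Theorem 4.4 to inner products proportional to $y+b+xa$. In the limit, each decoder polynomial becomes a function $f(y+b+xa)$ of bounded rank. The sum $y+b$ forces $f$ to be an exponential polynomial. The product $xa$ then excludes the exponentials, apart from periodic factors. Each threshold is thus approximated by roots of ordinary polynomials, and we recover it algebraically from a single head vector and boundedly many other numbers.

## 5 Consequences

**Dimension.** Any algebraic model that captures all KGs with $K$ relations captured by $\mathcal H$ needs $m\ge K$. A larger decoder or longer relation vectors do not lower this bound. For a vocabulary of 237 relations, the size of FB15k-237's, it gives 237 parameters per entity against RotH's 9.

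**Ranking.** The bound also holds if an algebraic score only has to rank all true heads strictly above all false heads for each query $r(?,e_t)$. A separating threshold can then be appended to $v(r,e_t)$. Our RotH instances have symmetric scores, so for RotH the same applies to tail queries.

**Tightness.** Give head $(i,p)$ the vector $(p,\Theta^n_{i0},\dots,\Theta^n_{i,K-1})$. Give the pair $(r_j,[j,q])$ the vector $q$ followed by the negative of the $j$-th standard basis vector. The inner product is $\langle p,q\rangle-\Theta^n_{ij}$, so $K+8$ coordinates classify all test triples. On these triples, precomputing one number per entity and relation is optimal up to an additive 8.

## 6 Conclusion

The operations of MuRP, RotH, RefH, and AttH cannot always be replaced by algebraic ones in low dimensions. In the worst case, the entity dimension must grow from a constant to at least the number of relations. The success of lightweight Euclidean models therefore cannot be explained by a general low-dimensional simulation of hyperbolic ones.

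## 7 Limitations and Ethical Impact

### 7.1 Limitations

Theorem 4.1 concerns exact capture by a decoder that is fixed before the KG. It gives no explicit bound on the number of entities and makes no claim about benchmark accuracy.

The hard instances use growing parameters, and we guarantee no score margin. Some such freedom is necessary. With parameters in a fixed compact set and a fixed margin, the Stone–Weierstrass theorem gives a polynomial decoder of entity dimension $d+1$.

The construction also uses biases together with relation-specific curvature or scaling. We leave open whether a separation holds for one relation of fixed curvature, or for bounded parameters without a margin.

### 7.2 Ethical Impact

This work is mathematical and uses no data. It should not be read as advice to prefer costlier models where cheaper ones perform equally well.

## A Organization

Appendix B fixes notation and states the standard facts that we use. Appendices C, D, and E prove Proposition 4.2, Theorem 4.4, and Theorem 4.3, respectively.

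## B Notation and Standard Facts

All sets and functions are Borel. A *test function* is complex-valued with modulus at most 1. TV denotes total variation. Let $\mu$ be the uniform law on $S$, and let $\sigma_t$ be the $O(8)$-invariant law on pairs with $\langle p,q\rangle=t$. We call $t$ the *offset*.

Write $\mathbb R^8=\mathbb R^4\oplus E\oplus E'$ with orthogonal planes $E,E'$. For $g\in O(8)$ and $\alpha\in\mathbb R^4$ with $\|\alpha\|<1$, let $\mu_{g,\alpha}$ be the uniform law on the circle
$$\big\{g\big(\alpha+\sqrt{1-\|\alpha\|^2}\,e\big):e\in E,\ \|e\|=1\big\}.$$
Define $\mu'_{g,\beta}$ likewise with $E'$. For Haar-random $g$, the product $\mu_{g,\alpha}\otimes\mu'_{g,\beta}$ averages to $\sigma_{\langle\alpha,\beta\rangle}$.

- **F1.** An $O(8)$-invariant signed measure on $S^r$ is determined by its image under the Gram matrix, and both have the same TV norm.
- **F2.** Take independent uniform unit vectors in $\mathbb R^D$, where $D\ge4$. The inner product of two has density proportional to $(1-\gamma^2)^{(D-3)/2}$. The Gram matrix of four has a positive density on the positive definite matrices with unit diagonal.
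- **F3.** The images of an absolutely continuous law under affine maps tending to the identity converge to that law in TV.
- **F4** (Cauchy–Schwarz, twice). On a product probability space, the *four-cycle average* $\mathbb E\, f(p,q)\overline{f(p',q)}\,\overline{f(p,q')}f(p',q')$ is real. It is at least $|\mathbb E f(p,q)\phi(p)\psi(q)|^4$ for all test functions $\phi,\psi$.
- **F5** (Dudley, 1978). For any probability measure and any map $V$ into $\mathbb R^k$, the indicators of the sets $\{q:\langle u,V(q)\rangle>0\}$, $u\in\mathbb R^k$, have an $\eta$-net in $L^1$ whose size is bounded in terms of $k$ and $\eta$.
- **F6** (Lindemann–Weierstrass; see Baker, 1975). Exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent over $\mathbb Q$.

## C Proof of Proposition 4.2

Put $\rho_i=ns_i$ and $\lambda_j=1+s'_j/n$, and let $M$ be large. Head $(i,p)$ receives the tangent vector $\rho_ip/2$ and the bias $2M\rho_i$. The remaining parameters are as follows.

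- **RotH.** Set $c_{r_j}=\lambda_j^2$. Tail $[j,q]$ has vector $Mq/2$ and bias $(M-\lambda_j^{-1}\ln2)^2$.
- **RefH.** Use the same parameters and a fixed reflection, and reflect the head vectors in advance.
- **AttH.** Use the identity rotation and the reflection $\mathrm{diag}(1,-1,\dots,1,-1)$. Place the RotH vectors in the eight fixed coordinates. Both attention inputs then coincide.
- **MuRP.** Let $R_{r_j}$ be $\lambda_j$ times the identity. Tail $[j,q]$ has vector $Mq/(2\lambda_j)$ and bias $(M/\lambda_j-\ln2)^2$.

A score is positive iff the distance is less than $\sqrt{b_h+b_t}$. Rescale distances to curvature $-1$, and let $M\to\infty$ with $n$ fixed. In every case, the head has radius $\varrho=\lambda_j\rho_i$, the tail has a radius $R\to\infty$, and the distance threshold is $D=R+\varrho-\ln2+o(1)$.

By the hyperbolic law of cosines, the test triple is true iff $\langle p,q\rangle$ exceeds
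$$\frac{\cosh\varrho\cosh R-\cosh D}{\sinh\varrho\sinh R}\ \longrightarrow\ \frac{\cosh\varrho-e^\varrho/2}{\sinh\varrho}=\frac1{e^{2\varrho}-1}.$$
Choose $M$ so that all these thresholds are within $e^{-5n}$ of their limits. Since $e^{-2\varrho}=\delta_i^nC_{ij}$ and $\delta_i^n\ge e^{-4n}$, the claim follows. ∎

## D Proof of Theorem 4.4

For $|t|\le1/2$, fix $\alpha,\beta\in\mathbb R^4$ of norm $\sqrt{|t|}$ with inner product $t$. We call $\mu_{g,\alpha}\otimes\mu'_{g,\beta}$ the *box at $g$*. Let $\square_t(f)$ be the four-cycle average of $f$ in this box, averaged over Haar-random $g$. Put
$$\|f\|_t=\sup_{\phi,\psi}|\mathbb E_{\sigma_t}f(p,q)\phi(p)\psi(q)|,$$
where $\phi,\psi$ are test functions. Finally, let $\nu_t^r$ be the law of $r$ points drawn independently from $\sigma_t$ given a common $q\sim\mu$.

### D.1 From Local to Global Structure

**Lemma D.1.** *For every $\eta>0$ there is $\kappa>0$ such that $|t|\le\kappa$, $|f|\le1$, and $\|f\|_t\le\kappa$ imply $\square_t(f)\le\eta$.*

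*Proof.* Let $t_n\to0$, $|f_n|\le1$, and $\|f_n\|_{t_n}\to0$. We show that $\square_{t_n}(f_n)\to0$. Call functions $\Phi_n$ with $|\Phi_n|\le1$ *negligible* for laws $\pi_n$ on $S^r$ if $\mathbb E_{\pi_n}\Phi_n\prod_l\phi_l(x_l)\to0$ uniformly over test functions $\phi_l$.

*Transfer principle.* Let $\pi_n,\pi_n'$ be invariant laws on $S^4$. Suppose that certain Gram entries, possibly none, equal $t_n$ under both. Suppose also that the laws of the other entries converge in TV to $\pi$ and $\pi'$, with $\pi'\ll\pi$. Then negligibility for $\pi_n$ implies $\mathbb E_{\pi_n'}\Phi_n\to0$.

To see this, choose a polynomial $Q$ in the other entries with $\|\pi'-Q\pi\|_{TV}\le\epsilon$. By F1, $\|\pi_n'-Q\pi_n\|_{TV}\le\epsilon+o(1)$. Moreover, $Q$ is a finite sum of products of bounded functions of single points, so $\mathbb E_{\pi_n}Q\Phi_n\to0$. Now let $\epsilon\to0$.

*Step 1.* Draw $p,p'$ independently given $q$. For arbitrary test functions $\psi_n$, put
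$$\Gamma_n(p,p')=\mathbb E\big[f_n(p,q)\overline{f_n(p',q)}\psi_n(q)\mid p,p'\big],$$
choosing a version bounded by 1 everywhere. This is negligible for $\nu^2_{t_n}$, because
$$|\mathbb E\,\Gamma_n\phi(p)\phi'(p')|\le\mathbb E_q\big|\mathbb E[f_n\phi\mid q]\big|\le\|f_n\|_{t_n}.$$

*Step 2.* Fixing $p_3,p_4$ shows that
$$\Phi_n=\Gamma_n(p_1,p_2)\overline{\Gamma_n(p_3,p_2)}\,\overline{\Gamma_n(p_1,p_4)}\Gamma_n(p_3,p_4)$$
is negligible for $\nu^2_{t_n}\otimes\mu\otimes\mu$. Under $\nu_t^r$, the Gram entries are $t^2+(1-t^2)\gamma$, where the $\gamma$ are the Gram entries of independent unit vectors in $\mathbb R^7$. By F2 and F3, the transfer principle applies and gives $\mathbb E_{\nu^4_{t_n}}\Phi_n\to0$.

Apply F4 conditionally on $q$, and then Jensen's inequality:
$$\mathbb E|\Gamma_n|^2=\mathbb E\,\overline{\Gamma_n(p,p')}f_n(p,q)\overline{f_n(p',q)}\psi_n(q)\le\big(\mathbb E_{\nu^4_{t_n}}\Phi_n\big)^{1/4}\to0.$$

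*Step 3.* Let $\pi_n$ draw $(p,p')\sim\nu^2_{t_n}$ and then two independent points $q,q'$ from the conditional law of $q$. Since the $\psi_n$ were arbitrary, Step 2 shows that the four-cycle product of $f_n$ is negligible for $\pi_n$.

Let $\pi'_n$ be the law defining $\square_{t_n}$. The four mixed inner products equal $t_n$ under both laws. Under $\pi_n$,
$$\langle q,q'\rangle=s+(1-s)\gamma',\qquad s=\frac{2t_n^2}{1+\langle p,p'\rangle},$$
where $\gamma'$ is an independent inner product of unit vectors in $\mathbb R^6$. By F3 and dominated convergence, $(\langle p,p'\rangle,\langle q,q'\rangle)$ converges in TV to a law with positive density on $(-1,1)^2$.

Under $\pi_n'$, these two entries are independent copies of $|t_n|+(1-|t_n|)\cos\vartheta$, with $\vartheta$ uniform. They converge in TV to an absolutely continuous law. The transfer principle gives $\square_{t_n}(f_n)\to0$. ∎

### D.2 Signs Depend on Few Types

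**Lemma D.2.** *For all $k$ and $\eta>0$ there are $T$ and $\kappa>0$ with the following property. If $|t|\le\kappa$ and $F$ has rank at most $k$, there are maps $\tau,\tau':S\to\{1,\dots,T\}$ such that $\chi=\mathbf 1[F>0]$ agrees with a function of $(\tau(p),\tau'(q))$ outside a set of $\sigma_t$-measure at most $\eta$.*

*Proof.* Start with trivial partitions $\tau,\tau'$, and put $f=\chi-\mathbb E_{\sigma_t}[\chi\mid\tau,\tau']$. If $\|f\|_t>\kappa$, there are sets $A,A'$ with $|\mathbb Ef\mathbf 1_{A\times A'}|>\kappa/16$. Refining by these sets raises the squared norm of the conditional expectation by at least $(\kappa/16)^2$. After a number of steps bounded in terms of $\kappa$, we thus have $\|f\|_t\le\kappa$.

By F5, in each box $\chi$ is within $\eta/8$ in $L^1$ of a sum of at most $T_0=T_0(k,\eta)$ indicators of product sets. By F4 and Jensen's inequality,
$$\mathbb Ef^2=\mathbb Ef\chi\le\eta/8+T_0\,\square_t(f)^{1/4}.$$
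For small $\kappa$, Lemma D.1 makes this at most $\eta/4$. Rounding the conditional expectation errs only where $|f|\ge1/2$, a set of measure at most $\eta$. ∎

### D.3 Magnitudes Admit Few Scalings

A *scaling* is a function $u(p)v(q)$ with $u,v>0$.

**Lemma D.3.** *For all $k$ and $\eta>0$ there are $T$ and $\kappa>0$ with the following property. If $|t|\le\kappa$ and $F$ has rank at most $k$, there is a list of at most $T$ scalings such that, outside a set of $\sigma_t$-measure at most $\eta$, either $F=0$ or $1\le|F|/(uv)\le2$ for a listed scaling.*

*Proof. Step 1: product spaces.* We claim that on any product probability space, some $T_0=T_0(k,\eta)$ scalings achieve $|F|/(uv)\in[1,k]$ on all of $\{F\ne0\}$ except a set of measure at most $\eta/2$.

Draw $p,q_0,\dots,q_r$ independently, where $k/(r+1)\le\eta/2$. For the indices with $F(p,q_l)\neq0$, put $y_l=V(q_l)/F(p,q_l)$. Among these vectors choose a basis of their span with maximum volume, breaking ties uniformly. Let $\mathcal B$ be its index set. By symmetry, $\Pr[0\in\mathcal B]\le k/(r+1)$.

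Suppose that $F(p,q_0)\ne0$ and $0\notin\mathcal B$. Cramer's rule gives $y_0=\sum_{l\in\mathcal B}\gamma_ly_l$ with $|\gamma_l|\le1$. Pairing with $U(p)$ gives $\sum_l\gamma_l=1$, so some $\gamma_l$ lies in $[1/k,1]$. Furthermore,
$$\gamma_l=c_{\mathcal B,l}(q_0)\,F(p,q_l)/F(p,q_0),$$
where $c_{\mathcal B,l}(q_0)$ is the $l$-th coordinate of $V(q_0)$ in the basis $(V(q_l))_{l\in\mathcal B}$.

Fix $q_1,\dots,q_r$ by averaging. The at most $r2^r$ scalings $|F(p,q_l)|\,|c_{\mathcal B,l}(q)|$ prove the claim, with zero or undefined factors replaced by 1.

*Step 2: large correlations.* Let $G\subseteq\{F\ne0\}$ satisfy $\sigma_t(G)\ge\eta$. Put $w=\ln|F|$ on $G$ and $w=0$ elsewhere. For a standard Gaussian $\theta$, let $f_\theta=\mathbf 1_Ge^{\mathrm i\theta w}$. Averaging over $\theta$ gives a four-cycle in $G$ the weight $e^{-\Delta^2/2}$, where $\Delta$ is the alternating sum of $w$ along the cycle.

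If $G$ has density $x$ in a box, one scaling from Step 1 covers a subset of $G$ of density at least $(x-\eta/2)_+/T_0$. Four-cycles in that subset have $|\Delta|\le2\ln k$. By F4 and Jensen's inequality,
$$\mathbb E_\theta\,\square_t(f_\theta)\ge c_1:=\big(\eta/(2T_0)\big)^4e^{-2\ln^2k}.$$
Take $\kappa\le1/2$ from Lemma D.1 for the value $c_1/2$. If $|t|\le\kappa$, then $\|f_\theta\|_t>\kappa$ with probability at least $c_1/2$.

*Step 3: one global scaling.* Let $W$ be the density of $\nu_t^2$ with respect to $\mu\otimes\mu$. If $\gamma=t^2+(1-t^2)\gamma_1$, then $1-\gamma^2\ge(1-t^2)^2(1-\gamma_1^2)$. Hence F2 gives $W=O((1-\langle p,p'\rangle^2)^{-1/2})$ and $\mathbb E_{\mu\otimes\mu}W^4=O(1)$, uniformly for $|t|\le1/2$.

Define an operator on $L^2(\mu)$ by $(X\psi)(p)=\mathbb E[f_\theta(p,q)\psi(q)\mid p]$. Then $XX^*$ has the integral kernel
$$W(p,p_0)\,\mathbb E\big[f_\theta(p,z)\overline{f_\theta(p_0,z)}\mid p,p_0\big],$$
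where $z$ is uniform among the points at offset $t$ from both $p$ and $p_0$. Where $W=0$, let $z$ be arbitrary. For the Hilbert–Schmidt norm we have $\|X^*XX^*\|_{HS}^2\ge\|X\|^6\ge\|f_\theta\|_t^6$.

To expand this norm, draw $q,p_0\sim\mu$ independently, and draw $p,p'$ independently given $q$. Draw $z$ as above for $(p,p_0)$, and $z'$ independently for $(p',p_0)$. Put
$$\xi=w(p,z)-w(p_0,z),\qquad\zeta=w(p',q)-w(p',z')+w(p_0,z').$$
Average the expansion over $\theta$, and bound five of the six indicators of $G$ by 1. This gives
$$\mathbb E\Big[W(p,p_0)W(p',p_0)\,\mathbf 1_G(p,q)\,e^{-(w(p,q)-\xi-\zeta)^2/2}\Big]\ge c_1\kappa^6/2.$$
By Cauchy–Schwarz and the bound on $\mathbb EW^4$, there are $c_2,M>0$, depending only on $k$ and $\eta$, such that
$$\Pr\big[(p,q)\in G,\ |w(p,q)-\xi-\zeta|\le M\big]\ge c_2.$$

Realize $p',z,z'$ as Borel functions of their conditioning variables and independent random seeds. Fix $p_0$ and the seeds so that the inequality persists. Now $(p,q)\sim\sigma_t$, while $\xi$ depends only on $p$ and $\zeta$ only on $q$. So the scaling $e^\xi e^\zeta$ is within a factor $e^M$ of $|F|$ on a subset of $G$ of measure at least $c_2$.

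*Step 4.* Repeat on the uncovered part of $\{F\ne0\}$ until its measure is below $\eta$. This takes at most $1/c_2$ rounds. Multiplying each scaling by boundedly many powers of 2 gives the list. ∎

### D.4 Equalizing the Types

**Lemma D.4.** *Fix $T$. As $\alpha\to0$, the expected TV distance between the laws of $\tau$ under $\mu_{g,\alpha}$ and $\mu_{g,0}$ tends to 0, uniformly over $\tau:S\to\{1,\dots,T\}$. The same holds for $\mu'$.*

*Proof.* For $A\subseteq S$, let $Y_\alpha=\mu_{g,\alpha}(A)$. Then $\mathbb E_gY_\alpha Y_{\alpha'}=\mathbb E_\gamma\,\sigma_\gamma(A\times A)$, where
$$\gamma=\langle\alpha,\alpha'\rangle+\sqrt{(1-\|\alpha\|^2)(1-\|\alpha'\|^2)}\cos\vartheta$$
and $\vartheta$ is uniform. By F3, the law of $\gamma$ converges in TV as $\alpha,\alpha'\to0$. Expanding the square shows that $\mathbb E(Y_\alpha-Y_0)^2\to0$ uniformly in $A$. Now sum over the $T$ level sets of $\tau$. ∎

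*Proof of Theorem 4.4.* Apply Lemma D.3 to every kernel and every offset $t_{xy}$, with error $1/(4N^3)$. Choose a finite set $Z\ni0$ such that $\arctan$ varies by at most $\varepsilon$ on each interval of $\mathbb R\setminus Z$.

Form the kernels $\pm F$ and $\pm(F-z\,uv)$, for every given $F$, every $z\in Z$, and every listed scaling $uv$. They have rank at most $k+1$, and their number is at most some $N'=N'(k,N,\varepsilon)$. Apply Lemma D.2 to each of them at each offset, with error $1/(4N'N^2)$. Let $\tau,\tau'$ be the common refinements of the resulting partitions. Their sizes are bounded in terms of $k,N,\varepsilon$.

Draw a Haar-random $g$. Given $g$, draw a reference point from $\mu_{g,0}$. Couple each $p_x\sim\mu_{g,\alpha_x}$ to it so that their $\tau$-values agree with maximal probability. Independently, do the same for $q_y\sim\mu'_{g,\beta_y}$ and $\tau'$. For small $\kappa$, Lemma D.4 shows that with probability at least $3/4$, all $p_x$ share one type and all $q_y$ share one type.

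Each pair $(p_x,q_y)$ has law $\sigma_{t_{xy}}$. With probability at least $1/2$, all pairs therefore avoid the exceptional sets of Lemmas D.2 and D.3 for their offsets. Fix an outcome in which both events hold.

The signs of all the formed kernels now depend only on the offset. This proves claim 1, and it proves the $\arctan$ estimate for every listed scaling. For claim 2, take the scaling that Lemma D.3 supplies at one pair of offset $t$. ∎

## E Proof of Theorem 4.3

Write $P_\ell(u,v)=\langle\Phi(u),\Psi_\ell(v)\rangle$, where $\Phi$ lists $k\ge1$ monomials in $u$. The kernels $F^n_{ij\ell}(p,q)=P_\ell(U^n_i(p),V^n_j(q))$ then have rank at most $k$.

### E.1 Passing to a Limit

Use *rows* $(i,x,y)$ and *columns* $(j,a,b)$ with $x,y,a,b\in\mathbb Q$. With $\epsilon_n=\max_i\sqrt{\delta_i^n}$, assign them the vectors
$$\alpha=(\delta_i^n/\epsilon_n)(x,y,1,0),\qquad\beta=\epsilon_n(a,1,b,0).$$
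Both tend to 0, and $\langle\alpha,\beta\rangle=\delta_i^n(y+b+xa)$.

Enumerate the rows and columns. Apply Theorem 4.4 to the first $N$ of each with $\varepsilon=1/N$, letting $N\to\infty$ sufficiently slowly with $n$. Pass to a diagonal subsequence along which all signs stabilize and all scaled entries converge in $[-\infty,\infty]$.

Fix $(i,j,\ell)$, and write $F_n(x,y;a,b)$ for the value of its kernel at the points chosen for $(i,x,y)$ and $(j,a,b)$. We obtain a function $\chi:\mathbb Q\to\{-1,0,1\}$ such that the eventual sign of this value is $\chi(y+b+xa)$. For each $t$ with $\chi(t)\neq0$, we also obtain positive factors and a function $f_t:\mathbb Q\to[-\infty,\infty]$ with
$$\frac{F_n(x,y;a,b)}{u_n^t(x,y)\,v_n^t(a,b)}\to f_t(y+b+xa),\qquad1\le|f_t(t)|\le2.\tag{1}$$
Wherever $f_t\ne0$, its sign is $\chi$.

### E.2 The Limits Are Polynomial

**Lemma E.1.** *Let $A=t_0+h\mathbb Z$ with rational $t_0$ and $h>0$. If $\chi$ does not vanish identically on $A$, then some $f_t$ equals a nonzero polynomial of degree less than $k$ on a subprogression of step $k!\,h$.*

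*Proof. Finiteness on a window.* Take a set $\Omega$ of $k^2$ consecutive elements of $A$ on which $\chi$ is not identically zero. Among the $t\in\Omega$ with $\chi(t)\neq0$, choose one that minimizes the size of
$$\Omega_t=\{s\in\Omega:|f_t(s)|=\infty\}.$$

Suppose that $s\in\Omega_t$, so that $\chi(s)\ne0$, and let $r\in\Omega_s$. The rows $(x,y)=(r-s,s),(s-r,r)$ and the columns $(a,b)=(0,0),(1,0)$ have offsets $s$ on the diagonal and $r$ off it. The ratio $F_{11}F_{22}/(F_{12}F_{21})$ of these four entries does not depend on the scaling. By (1) for $s$, it tends to 0. In the scaling for $t$, its numerator diverges, so its denominator does too. Hence $r\in\Omega_t$.

Thus $\Omega_s\subseteq\Omega_t\setminus\{s\}$, which contradicts minimality. So $f_t$ is finite on $\Omega$.

*Finiteness on $A$.* Suppose that $f_t$ is finite at $s+h,\dots,s+k^2h$ and infinite at $s$. The offsets $s+h(l-l')^2$, for $0\le l,l'\le k$, have the form $y_l+b_{l'}+x_la_{l'}$. Divide each row of the corresponding scaled matrix by its diagonal entry. The result has rank at most $k$ and tends to the identity matrix of size $k+1$, which is impossible. The same argument applies with $-h$. By induction, $f_t$ is finite on $A$.

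*Polynomiality.* Put $\varphi(z)=f_t(t_0+hz)$ for $z\in\mathbb Z$. By (1), every matrix $\varphi(y+b+xa)$ with integer parameters has rank at most $k$. In particular, the shifts of $\varphi$ span a complex space of dimension at most $k$, on which the shift is invertible. Its Jordan form gives
$$\varphi(z)=\sum_\lambda Q_\lambda(z)\lambda^z,\qquad\lambda\ne0,\quad\deg Q_\lambda<k,$$
and each occurring $\lambda^z$ is a linear combination of shifts of $\varphi$.

The $k+1$ sequences $a\mapsto\lambda^{xa}$, for $0\le x\le k$, therefore lie in the span of the sequences $a\mapsto\varphi(y+xa)$. That span has dimension at most $k$. Geometric sequences with distinct ratios are linearly independent, so two of the powers $\lambda^x$ coincide. Hence $\lambda^{k!}=1$. It follows that $\varphi$ is a polynomial on each residue class modulo $k!$, and it is nonzero on the class corresponding to $t$. ∎

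### E.3 Recovering the Thresholds

Fix a large integer $H$. Starting from $H^{-1}\mathbb Z$, apply Lemma E.1 successively to all $IJL$ kernels. This gives a progression $A$ of step $h\le(k!)^{IJL}/H$ on which each kernel has either $\chi=0$ or a nonzero polynomial limit in (1).

**A root near each threshold.** Fix $i,j$, and let $s<C_{ij}<s'$ be consecutive elements of $A$. The decoder eventually rejects at $s$ and accepts at $s'$. So some $\ell=\ell(i,j)$ has $\chi(s)\ne\chi(s')$. The polynomial $f$ of this kernel has a root $c\in[s,s']$, and $|c-C_{ij}|\le h$.

**Sample columns.** Together, the polynomials have at most $kIJL$ roots. For $r=0,\dots,k$, choose $b_r\in A$ that is none of these roots and lies within $(kIJL+1)h$ of $r$.

Let $\mathbf u_i$ be the vector that $U_i^n$ assigns to the point of row $(i,0,0)$. Let $\mathbf v_{jr}$ be the vector that $V_j^n$ assigns to the point of column $(j,0,b_r)$. For each $j,\ell$, the $k+1$ vectors $\Psi_\ell(\mathbf v_{jr})\in\mathbb R^k$ satisfy a nontrivial relation
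$$\sum_{r=0}^k\gamma_{j\ell r}\Psi_\ell(\mathbf v_{jr})=0.\tag{2}$$
These coefficients depend on $n$, but not on $i$.

**An equation for the root.** For $\ell=\ell(i,j)$, consider the vector with entries $\gamma_{j\ell r}P_\ell(\mathbf u_i,\mathbf v_{jr})$. It is nonzero for large $n$, since $f(b_r)\ne0$ for all $r$. Divide it by an entry of largest modulus. Along a subsequence, the index of that entry is constant and the quotient converges to a vector $\omega^{ij}$.

By (2), $\sum_r\gamma_{j\ell r}F_n(0,y;0,b_r)=0$ for every $y\in h\mathbb Z$. By (1),
$$\frac{u^t_n(0,0)}{u^t_n(0,y)}\cdot\frac{F_n(0,y;0,b_r)}{F_n(0,0;0,b_r)}\to\frac{f(y+b_r)}{f(b_r)}.$$
Consequently,
$$\sum_r\omega_r^{ij}\,\frac{f(y+b_r)}{f(b_r)}=0\qquad\text{for all }y\in h\mathbb Z.$$
The shifts of $f$ span all polynomials of degree at most $\deg f$, including $f(z)/(z-c)$. Substituting this polynomial gives $\sum_r\omega^{ij}_r/(b_r-c)=0$.

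Now let $H\to\infty$. Along a subsequence, the indices $\ell(i,j)$ and the normalizing indices are constant, and $\omega^{ij}\to\hat\omega^{ij}$. Each $\hat\omega^{ij}$ has an entry equal to 1. Since $C_{ij}$ is irrational, we obtain
$$\sum_{r=0}^k\frac{\hat\omega_r^{ij}}{r-C_{ij}}=0.$$
The rational function $\sum_r\hat\omega_r^{ij}/(r-z)$ is nonzero. So every $C_{ij}$ is algebraic over the field generated by all the $\hat\omega^{ij}_r$.

**Counting parameters.** The tuple of all $\hat\omega_r^{ij}$ is a limit of values of one rational map with rational coefficients. The variables of this map are the $mI$ coordinates of the $\mathbf u_i$, the coordinates of the $\mathbf v_{jr}$, the $\gamma_{j\ell r}$, and the coefficients of the $P_\ell$. If the $P_\ell$ have $B_0$ coefficients in total, there are at most $mI+B$ variables, where
$$B=K(k+1)(m'+L)+B_0$$
does not depend on $I$.

Any $mI+B+1$ coordinate functions of this map satisfy a nonzero polynomial relation over $\mathbb Q$, and the relation persists in the limit. The $\hat\omega_r^{ij}$, and with them the $C_{ij}$, thus have transcendence degree at most $mI+B$. ∎
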